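\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xb}{\bar{x}}
\newcommand{\dg}{\delta\gamma}

\begin{document}
\title{Bounded Stability under Large Parameter Mismatch:\\ Spectral Error Bounds for Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manaffam, Seyedi, Vosoughi and Javidi proved that an undirected network of $N$ mismatched systems has an ultimate synchronization error of order at most $\sqrt N$ when the coupling dominates the node dynamics. We keep their coupling condition and take nonnegative weights, a convex state domain and constant mismatch parameters $\dg$ with zero mean. If the node dynamics is Lipschitz and the parameters act through a bounded Lipschitz matrix, we show that $\sqrt N$ can be replaced by $\|L^\dagger\dg\|$, where $L^\dagger$ is the pseudoinverse of the Laplacian. The mismatch need not be small, and the constant depends on the graph only through its algebraic connectivity. When the node dynamics is also bounded and an excitation condition holds, every such network obeys a lower bound of the same order. The upper constant grows like the inverse cube of the stability margin, and this power is optimal. We also find the optimal exponent when the matrix is only H\"older continuous.
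\end{abstract}

\textbf{\textit{Index terms}:} Synchronization, complex networks, parameter mismatch, ultimate boundedness, Laplacian pseudoinverse.

\section{Introduction}

Networks of circuits, generators or cells are often modeled as copies of one system coupled through a graph. For exact copies, synchronization can be decided locally by the master stability function \cite{PC} and certified globally by quadratic Lyapunov functions \cite{WC}. Physical units have unequal parameters, so their trajectories stay only near one another \cite{ROH}. The size of the remaining error has been studied in two ways.

The first is linearization. In \cite{SBN}, the master stability function is extended to nearly identical systems, and the error is estimated from the projections of the mismatch on the Laplacian eigenvectors. Mismatched couplings are added in \cite{SP}. For phase oscillators with frequencies $\omega$, linearization leads to the synchrony alignment function $\|L^\dagger\omega\|^2/N$ of \cite{STS} and to the generalized Kirchhoff indices of \cite{TCJ}. Rigorous locking conditions for the Kuramoto model in terms of $L^\dagger\omega$ are given in \cite{JB}. These works indicate that the placement of the mismatch on the graph matters. For general node dynamics, however, the linearized estimates are approximations for small mismatch and small error.

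The second is the Lyapunov direct method. Manaffam, Seyedi, Vosoughi and Javidi \cite[Theorem 1]{MSVJ} showed that if the mismatch changes each vector field by at most $\varepsilon$, and the coupling dominates the node dynamics with margin $\lambda$, then the error from the average trajectory satisfies
\begin{equation}\label{old}
\limsup_{t\to\infty}\|e(t)\|\le\sqrt{2N}\,\varepsilon/\lambda .
\end{equation}
Related results cover general nonidentical nodes \cite{ZHL}, piecewise smooth systems \cite{DDL}, strong coupling \cite{MBA,PL}, time-dependent graphs \cite{JKL} and scalable design for linear agents \cite{ACF}. They are rigorous, but they measure the mismatch by its magnitude. We know of no earlier global bound that retains the weights predicted by linearization for state-dependent mismatch of arbitrary size, uniformly over graphs.

This paper proves such a bound under the coupling condition of \cite{MSVJ}. We take nonnegative weights, a convex state domain and constant parameters, and we require some regularity of the matrix $G(x)$ through which the parameters act. For Lipschitz dynamics, bounded Lipschitz $G$ and zero-mean mismatch, Theorem~\ref{T1} bounds the ultimate error by a multiple of $\|L^\dagger\dg\|$. Theorem~\ref{T2} proves the reverse inequality for bounded dynamics under an excitation condition. For bounded, independent, centered parameters, the factor $N/\mu_2^2$ in the squared error then becomes $\sum_{k\ge2}\mu_k^{-2}$, where $\mu_k$ are the Laplacian eigenvalues. On tori of dimension at most three with fixed $\mu_2$, this gains a factor of order $N$. Theorem~\ref{T3} treats H\"older continuous $G$. Theorem~\ref{T4} shows that the exponents are optimal and that the regularity assumptions cannot be dropped.

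The main step, Lemma~\ref{L2}, borrows two ideas from elliptic equations. One is the regularized corrector of homogenization theory \cite{PV}. The other is to bound an oscillating potential as a quadratic form by writing it as a divergence \cite{MV}. Here the maximum principle makes these estimates uniform over all graphs.

\subsection{Notations and Symbols}
The Euclidean norm of a node vector and the induced matrix norm are written $|\cdot|$. For a stacked vector $u=(u_1,\dots,u_N)$ we put $\|u\|^2=\sum_i|u_i|^2$, and we call $u$ \emph{centered} if $\sum_iu_i=0$. An $N\times N$ matrix $A$ acts on stacked vectors as $A\otimes I$. We write $A^{(s)}=(A+A^T)/2$ and $a_+=\max\{a,0\}$.

\section{System Model}
Consider $N\ge2$ systems
\begin{equation}\label{net}
\dot x_i=f(x_i)+G(x_i)\dg_i+w_i(t)+\sum_{j=1}^Na_{ij}H(x_j-x_i).
\end{equation}
The states lie in a closed convex set $\Omega\subseteq\R^n$, possibly $\R^n$ itself. The maps $f:\Omega\to\R^n$ and $G:\Omega\to\R^{n\times m}$ are continuous, $H$ is the inner coupling matrix, and the mismatch vectors $\dg_i\in\R^m$ are constant. The measurable term $w_i$, with $|w_i|\le\varepsilon$, holds any uncertainty of which only the size is known. All statements concern solutions on $[0,\infty)$ that remain in $\Omega$. The errors are
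\[
e_i=x_i-\xb,\qquad \xb=\frac1N\sum_jx_j .
\]

\begin{ass}\label{A1}
The weights satisfy $a_{ij}=a_{ji}\ge0$, and the graph is connected.
\end{ass}
The Laplacian $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$ then has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_N$ and orthonormal eigenvectors $q_1,\dots,q_N$. We abbreviate $\mu=\mu_2$.

\begin{ass}\label{A2}
There is a symmetric matrix $F\succeq0$ such that
\[
(x-z)^T[f(x)-f(z)]\le(x-z)^TF(x-z)\qquad\text{for all }x,z\in\Omega,
\]
and there is $\lambda>0$ such that
\begin{equation}\label{cond}
F-\mu_kH^{(s)}+\lambda I\preceq0,\qquad k=2,\dots,N.
\end{equation}
\end{ass}
These are the QUAD and coupling conditions of \cite{MSVJ}. They imply that the least eigenvalue $h$ of $H^{(s)}$ is positive. They constrain the nominal field $f$ only. The actual fields $f+G\dg_i$ may violate them by any amount.

\begin{ass}\label{A3}
On $\Omega$, $|G|\le g$ and $G$ is Lipschitz with constant $\ell_G$.
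\end{ass}
In the Lorenz example of \cite{MSVJ}, $\Omega$ is a box and $f,G$ are polynomial, so both maps are bounded and Lipschitz.

Let $\bar\gamma=\frac1N\sum_i\dg_i$ and $\theta_i=\dg_i-\bar\gamma$, and fix $\Delta\ge\max_i|\theta_i|$. Define
\begin{equation}\label{S}
\hat\gamma_k=\sum_iq_k(i)\dg_i,\qquad
S_1^2=\sum_{k\ge2}\frac{|\hat\gamma_k|^2}{\mu_k},\qquad
S_2^2=\sum_{k\ge2}\frac{|\hat\gamma_k|^2}{\mu_k^2}=\|L^\dagger\dg\|^2 .
\end{equation}
We always have $\mu S_2\le\sqrt\mu\,S_1\le\Delta\sqrt N$. Two quadratic forms are used throughout:
\[
\cE(u)=\sum_{i<j}a_{ij}|u_i-u_j|^2,\qquad Q(u)=u^T\big(L\otimes H^{(s)}-I\otimes F\big)u .
\]
The next two lemmas hold under Assumptions~\ref{A1} and \ref{A2} and are proved in Appendix~\ref{PL}.

\begin{lemma}\label{L1}
Every centered $u$ satisfies $\mu\|u\|^2\le\cE(u)\le(\mu/\lambda)Q(u)$. If $u(t)$ is centered and locally absolutely continuous, $b\ge0$, and $u^T\dot u\le-\frac34Q(u)+b\sqrt{Q(u)/\lambda}$ almost everywhere, then
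\[
\|u(t)\|\le\|u(0)\|\exp(-3\lambda t/4)+\frac{4b}{3\lambda}.
\]
\end{lemma}

\begin{lemma}\label{L2}
For $D:\R^n\to\R^{n\times m}$, $z\in\R^n$ and centered $u$, let
\[
B_D(z,u)=\sum_iu_i^T[D(z+u_i)-D(z)]\theta_i .
\]
Suppose that $|D|\le g_D$ and that $D$ is Lipschitz with constant $\ell_D$. Put $\chi=\ell_D\Delta/\lambda$. Then, for every $\eta>0$,
\[
B_D(z,u)\le\eta Q(u)+g_D\min\Big\{\frac{3\sqrt\mu\,\chi}{\eta}S_1,\ \frac{16\mu\chi^2}{\eta^2}S_2\Big\}\|u\| .
\]
\end{lemma}
The direct estimate $B_D\le\chi Q$ is useful only for small mismatch, $\chi<1$. Lemma~\ref{L2} makes the coefficient of $Q$ as small as we wish for any $\chi$.

\section{Analytical Results}
We bound the error from above and from below, and then examine how the bounds depend on the regularity of $f$ and $G$.

\subsection{Boundedness of the Synchronization Error}

\begin{theo}\label{T1}
Let Assumptions~\ref{A1}--\ref{A3} hold. Then, for all $t\ge0$,
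\begin{equation}\label{main}
\|e(t)\|\le\|e(0)\|\exp(-3\lambda t/4)+\rho+\frac{4\sqrt N}{3\lambda}\big(g|\bar\gamma|+\varepsilon\big),
\end{equation}
where $\rho$ can be chosen as follows.
\begin{enumerate}
\item[(a)] With no further assumption,
\[
\rho=\frac{4g\sqrt\mu}{3\lambda}\Big(1+\frac{12\ell_G\Delta}{\lambda}\Big)S_1 .
\]
\item[(b)] If $f$ is Lipschitz with constant $\ell_f$, and $\kappa=\ell_f+2|F|+\ell_G\Delta$,
\[
\rho=g\Big(\frac1h+\frac{4\kappa}{3h\lambda}+\frac{342\,\mu\,\ell_G^2\Delta^2}{\lambda^3}\Big)S_2 .
\]
\end{enumerate}
\end{theo}
\noindent{\bf Proof}: see Appendix~\ref{P1}.

\begin{remark}
Moving the whole mismatch into $w$ gives \eqref{old} with $4/3$ in place of $\sqrt2$. Thus, in the present setting, Theorem~\ref{T1} contains the bound of \cite{MSVJ}. By \eqref{main}, any ball larger than the ultimate one is entered in finite time.
\end{remark}

\begin{remark}
If $\ell_G|\bar\gamma|<\lambda$, the term in $\bar\gamma$ can be removed. It suffices to take $f+G\bar\gamma$ as the nominal field, with matrix $F+\ell_G|\bar\gamma|I$ and margin $\lambda-\ell_G|\bar\gamma|$.
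\end{remark}

\subsection{Exact Order of the Error}
The following lower bound applies to each individual system, graph and mismatch pattern.

\begin{theo}\label{T2}
Let Assumptions~\ref{A1} and \ref{A3} hold, let $w=0$, and let $f$ be bounded and Lipschitz on $\Omega$. Suppose that there are $g_0>0$ and intervals $[t_1,t_2]$, with $t_1$ arbitrarily large, on which
\begin{equation}\label{PE}
\frac1{t_2-t_1}\int_{t_1}^{t_2}G(\xb)^TG(\xb)\,dt\succeq g_0^2I .
\end{equation}
Put $\kappa_0=\ell_f+\ell_G\max_i|\dg_i|$ and $v=\sup_\Omega|f|+g\max_i|\dg_i|$. Then
\[
\limsup_{t\to\infty}\|e(t)\|\ge\frac{g_0}{2}\Big(|H|+\frac{\kappa_0+2\ell_Gv/g_0}{\mu}\Big)^{-1}S_2 .
\]
\end{theo}
\noindent{\bf Proof}: see Appendix~\ref{P2}.

Some condition like \eqref{PE} is needed, since the nodes can rest together at a common zero of $f$ and $G$. When both theorems apply and $\bar\gamma=0$, we obtain
\begin{equation}\label{two}
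c\,\|L^\dagger\dg\|\le\limsup_{t\to\infty}\|e(t)\|\le C\,\|L^\dagger\dg\| .
\end{equation}
The positive constants depend only on the node data, $H$, $\Delta$, $g_0$, $\lambda$ and $\mu$. In particular they do not depend on $N$, on the degrees or on the largest eigenvalue.

\begin{cor}\label{C1}
Let the hypotheses of Theorem~\ref{T1}(b) hold with $w=0$. Let the $\dg_i$ be independent, with mean zero, $\mathbb E|\dg_i|^2=\sigma^2$ and $|\dg_i|\le\Delta/2$. Then
\[
\mathbb E\limsup_{t\to\infty}\|e(t)\|^2\le C'\sigma^2\sum_{k\ge2}\mu_k^{-2}.
\]
If $f$ is also bounded and \eqref{PE} holds almost surely with a fixed $g_0$, the reverse inequality holds with a constant $c'>0$. Both constants depend only on the quantities listed after \eqref{two}.
\end{cor}
\noindent{\bf Proof}: Independence gives $\mathbb E|\hat\gamma_k|^2=\sigma^2$ for every $k$. Hence $\mathbb ES_2^2=\sigma^2\sum_{k\ge2}\mu_k^{-2}$ and $\mathbb E\,N|\bar\gamma|^2=\sigma^2\le\mu^2\,\mathbb ES_2^2$. Square the bounds of Theorems~\ref{T1} and \ref{T2} and take expectations. \hfill$\square$

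On the $d$-dimensional torus with equal sides and equal weights, the eigenvalue with integer frequency vector $j$ is comparable to $\mu|j|^2$. So $\mu^2\sum_{k\ge2}\mu_k^{-2}$ has order $1$ for $d\le3$, order $\log N$ for $d=4$, and order $N^{1-4/d}$ for $d\ge5$. The square of \eqref{old} has order $N$ in every case.

\subsection{Role of Regularity and Optimality of the Bounds}
Let $s=S_2/\sqrt N$. For merely bounded $G$, \eqref{old} bounds the root mean square error by a constant. For Lipschitz $G$ and $\bar\gamma=0$, Theorem~\ref{T1}(b) bounds it by a multiple of $s$. The range in between has two regimes.

\begin{theo}\label{T3}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $f$ be Lipschitz, and let $\bar\gamma=0$ and $w=0$. Suppose that $|G|\le g$ and $|G(x)-G(z)|\le\ell_\alpha|x-z|^\alpha$ on $\Omega$, where $0<\alpha<1$. Then
\[
\limsup_{t\to\infty}\frac{\|e(t)\|}{\sqrt N}\le Cs^{\beta},\qquad
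\beta=\begin{cases}\dfrac{\alpha}{2-2\alpha},&\alpha\le1/2,\\[2mm] \alpha,&\alpha\ge1/2,\end{cases}
\]
where $C$ depends only on $\alpha,n,g,\ell_\alpha,\ell_f,|F|,h,\Delta,\lambda$ and $\mu$.
\end{theo}
\noindent{\bf Proof}: see Appendix~\ref{P3}.

\begin{theo}\label{T4}
Each statement below is realized by equilibria of a sequence of networks that satisfy Assumptions~\ref{A1} and \ref{A2} with $H=I$, $\mu=\Delta=1$, $|F|\le1$, $|G|\le2$, $\bar\gamma=0$ and $w=0$.
\begin{enumerate}
\item[(i)] We have $\ell_f,\ell_G\le1$ and $\lambda\to0$, while $\|e\|\ge S_1/(36\lambda^2)$ and $\|e\|\ge S_2/(224\lambda^3)>0$.
\item[(ii)] For any given $\alpha\in(0,1)$, the margin $\lambda$ is fixed, $\ell_f,\ell_\alpha\le1$ and $0<s\to0$, while $\|e\|/\sqrt N\ge s^\beta/4$.
\item[(iii)] The margin is fixed, $\ell_f\le1$ and $s\to0$, while $\|e\|\ge\sqrt N$.
\item[(iv)] We have $\lambda=1$, $G$ is constant and $\|e\|\ge S_1/4$, while $\|e\|/S_2\to\infty$.
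\end{enumerate}
\end{theo}
\noindent{\bf Proof}: see Appendix~\ref{P4}.

By (i) and (ii), the leading powers of $1/\lambda$ in Theorem~\ref{T1} and the exponent in Theorem~\ref{T3} are optimal. By (iii), the order $\sqrt N$ in \eqref{old} cannot be lowered without a modulus of continuity for $G$, however small $s$ is. By (iv), the constant in Theorem~\ref{T1}(b) must involve more of $f$ than the matrix $F$.

\begin{remark}
For smooth $f$ on $\R^n$, the linearized equation of mode $k$ is $\dot\zeta=(f'(\xb)-\mu_kH)\zeta+G(\xb)\hat\gamma_k$, as in \cite{SBN}. Under Assumption~\ref{A2} it predicts an ultimate error of at most $g\mu S_2/\lambda$. Theorem~\ref{T4}(i) shows that the true error can exceed this value by a factor of order $\lambda^{-2}$. Theorem~\ref{T1}(b) shows that, with the other constants fixed, no larger factor is possible.
\end{remark}

\section{Numerical Example}
The numbers below are evaluated from the formulas; they are not simulations. Take scalar nodes with
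\[
f(x)=\sin x,\qquad G(x)=2+\cos20x,\qquad H=1,\qquad|\dg_i|\le1,\qquad\bar\gamma=0,
\]
on any graph with $\mu=11$. Then $F=\ell_f=g_0=1$, $\lambda=10$, $g=3$ and $\ell_G=20$. Since $\ell_G\Delta=2\lambda$, the mismatch cannot be absorbed in the margin. The bound \eqref{old} is $0.424\sqrt N$, whereas Theorems~\ref{T1} and \ref{T2} give
\[
0.028\,S_2\le\limsup_{t\to\infty}\|e(t)\|\le4530\,S_2 .
\]
An equally weighted ring has eigenvalues $\mu\sin^2(j\pi/N)/\sin^2(\pi/N)$, which give the following values of $\mu S_2$.
\begin{center}
\begin{tabular}{lcc}
\hline
Mismatch pattern & $N=10^2$ & $N=10^4$\\
\hline
$\dg_i=\cos(2\pi i/N)$ & $7.07$ & $70.7$\\
equally many $+1$ and $-1$, in random order (root mean square) & $1.48$ & $1.47$\\
$\dg_i=(-1)^i$ & $9.87\cdot10^{-3}$ & $9.87\cdot10^{-6}$\\
\hline
\end{tabular}
\end{center}
For the alternating pattern with $N=10^4$, the guaranteed error falls from $42.4$ to $0.0041$. Our numerical constants are not optimized. For the first pattern \eqref{old} already has the right order and is numerically smaller, and for the second the new bound is smaller only for very large $N$.

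\section{Conclusion}
For undirected networks with nonnegative weights, bounded Lipschitz data and zero-mean constant mismatch, the coupling condition of \cite{MSVJ} and an excitation condition determine the order of the ultimate error: it is $\|L^\dagger\dg\|$. The mismatch may be large compared with the stability margin. The cost is a constant cubic in the inverse margin, and this cost is unavoidable. The proofs use the symmetry of $L$, and directed graphs are not covered.

\appendices
\section{Proof of Lemmas~\ref{L1} and \ref{L2}}\label{PL}
\begin{IEEEproof}[Proof of Lemma~\ref{L1}]
Since $F\succeq0$, for $k\ge2$ we have
\[
\mu_kH^{(s)}-F\succeq\frac{\mu_k}{\mu}\big(\mu H^{(s)}-F\big)\succeq\frac{\mu_k\lambda}{\mu}I .
\]
Expanding $u$ in the eigenvectors gives the first claim, and in particular $Q\ge\lambda\|u\|^2$. Let $a=4b/(3\lambda)$. Whenever $\|u\|>a$,
\[
u^T\dot u\le-\tfrac34\sqrt Q\,\big(\sqrt Q-a\sqrt\lambda\big)\le-\tfrac34\lambda\|u\|\,(\|u\|-a).
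\]
Hence $(\|u\|-a)_+$ decays at rate at least $3\lambda/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{L2}]
If $\chi\le\eta$, then $B_D\le\ell_D\Delta\|u\|^2\le\eta Q(u)$. So assume $\chi>\eta$, and define
\[
M=8\mu\chi^2/\eta^2,\qquad\psi=(L+MI)^{-1}\theta .
\]

\emph{Step 1: bounds on $\psi$.} The weights are nonnegative, so $M(L+MI)^{-1}=\int_0^\infty M\exp(-Mt)\exp(-Lt)\,dt$ is a stochastic matrix. Therefore
\begin{equation}\label{max}
|\psi_i|\le\frac\Delta M,\qquad
\psi_i^T(L\psi)_i=\psi_i^T\theta_i-M|\psi_i|^2\le\frac{\Delta^2}{4M}.
\end{equation}
As $\theta$ is centered, $\|\psi\|^2=\sum_{k\ge2}|\hat\gamma_k|^2/(\mu_k+M)^2$. Using $(\mu_k+M)^2\ge\max\{4M\mu_k,\mu_k^2\}$,
\begin{equation}\label{psi}
\|\psi\|\le\min\big\{S_1/(2\sqrt M),\,S_2\big\}.
\end{equation}

\emph{Step 2: summation by parts.} Let $\Phi_i=[D(z+u_i)-D(z)]^Tu_i$. Then $|\Phi_i|\le2g_D|u_i|$. The identity
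\[
\Phi_i-\Phi_j=[D(z+u_i)-D(z)]^T(u_i-u_j)+[D(z+u_i)-D(z+u_j)]^Tu_j
\]
gives $|\Phi_i-\Phi_j|\le\ell_D(|u_i|+|u_j|)|u_i-u_j|$. Substituting $\theta=M\psi+L\psi$ and applying the Cauchy--Schwarz inequality,
\begin{align}
B_D&=M\sum_i\Phi_i^T\psi_i+\sum_{i<j}a_{ij}(\Phi_i-\Phi_j)^T(\psi_i-\psi_j)\nonumber\\
&\le2g_DM\|\psi\|\,\|u\|+\ell_D\sqrt{\cE(u)X},\label{B}
\end{align}
where $X=\sum_{i<j}a_{ij}(|u_i|+|u_j|)^2|\psi_i-\psi_j|^2$.

\emph{Step 3: a bound on $X$.} For every $i$,
\[
\sum_ja_{ij}|\psi_i-\psi_j|^2=2\psi_i^T(L\psi)_i-\sum_ja_{ij}\big(|\psi_i|^2-|\psi_j|^2\big).
\]
Multiply by $2|u_i|^2$ and sum over $i$. The resulting left side is at least $X$, so
\[
X\le4\sum_i|u_i|^2\psi_i^T(L\psi)_i-2\sum_{i<j}a_{ij}\big(|u_i|^2-|u_j|^2\big)\big(|\psi_i|^2-|\psi_j|^2\big).
\]
We have $\big||u_i|^2-|u_j|^2\big|\le(|u_i|+|u_j|)|u_i-u_j|$, and \eqref{max} gives $\big||\psi_i|^2-|\psi_j|^2\big|\le(2\Delta/M)|\psi_i-\psi_j|$. With \eqref{max} and Cauchy--Schwarz once more,
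\[
X\le\frac{\Delta^2}{M}\|u\|^2+\frac{4\Delta}{M}\sqrt{\cE(u)X},
\qquad\text{hence}\qquad
\sqrt X\le\frac{\Delta\|u\|}{\sqrt M}+\frac{4\Delta\sqrt{\cE(u)}}{M}.
\]

\emph{Step 4: conclusion.} By Lemma~\ref{L1} and $\chi>\eta$,
\[
\ell_D\sqrt{\cE(u)X}\le\chi\Big(\sqrt{\frac\mu M}+\frac{4\mu}M\Big)Q(u)=\Big(\frac{\eta}{\sqrt8}+\frac{\eta^2}{2\chi}\Big)Q(u)\le\eta Q(u).
\]
By \eqref{psi}, $2M\|\psi\|\le\min\{\sqrt MS_1,2MS_2\}$. Inserting these two estimates and the value of $M$ in \eqref{B} proves the lemma.
\end{IEEEproof}

\section{Proof of Theorem~\ref{T1}}\label{P1}
\begin{IEEEproof}
Extend $G$ to $\R^n$ by composing it with the nearest point projection onto $\Omega$. This preserves its bound and its modulus of continuity. Put $\chi=\ell_G\Delta/\lambda$ and $b_0=\sqrt N(g|\bar\gamma|+\varepsilon)$. Terms common to all nodes, such as $\dot{\xb}$ and $f(\xb)$, vanish when paired with a centered vector.

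(a) From \eqref{net} and Assumption~\ref{A2},
\[
e^T\dot e\le-Q(e)+\sum_ie_i^TG(\xb)\theta_i+B_G(\xb,e)+b_0\|e\| .
\]
Expansion in the eigenvectors bounds the sum by $gS_1\sqrt{\cE(e)}\le g\sqrt\mu\,S_1\sqrt{Q(e)/\lambda}$. Apply Lemma~\ref{L2} with $\eta=1/4$, and use $\|e\|\le\sqrt{Q(e)/\lambda}$. This yields the hypothesis of Lemma~\ref{L1} with $b=g\sqrt\mu(1+12\chi)S_1+b_0$, which proves (a).

(b) Let $y$ solve
\[
\dot y=-(L\otimes H)y+(I\otimes G(\xb))\theta,\qquad y(0)=0 .
\]
It is centered. For $k\ge2$, its $k$th mode obeys $\dot{\hat y}_k=-\mu_kH\hat y_k+G(\xb)\hat\gamma_k$, so $|\hat y_k|\le g|\hat\gamma_k|/(h\mu_k)$. Thus
\begin{equation}\label{y}
\|y(t)\|\le gS_2/h\qquad\text{for all }t\ge0 .
\end{equation}
Put $r=e-y$. We claim that
\begin{equation}\label{f}
r_i^T[f(x_i)-f(\xb)]\le r_i^TFr_i+(\ell_f+2|F|)\,|r_i|\,|y_i| .
\end{equation}
This is clear if $e_i=0$. Otherwise let $p=f(x_i)-f(\xb)-Fe_i$, so that $e_i^Tp\le0$, and set
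\[
K=\big(pe_i^T-e_ip^T+(e_i^Tp)I\big)/|e_i|^2 .
\]
Then $Ke_i=p$ and $K^{(s)}\preceq0$. Since $K$ is a skew matrix plus a multiple of $I$, the squared norms of these two parts add, which gives $|K|=|p|/|e_i|\le\ell_f+|F|$. Now \eqref{f} follows from $f(x_i)-f(\xb)=(F+K)(r_i+y_i)$.

Subtracting the equations of $e$ and $y$ and using \eqref{f},
\begin{equation}\label{r}
r^T\dot r\le-Q(r)+(\ell_f+2|F|)\|y\|\,\|r\|+\sum_ir_i^T[G(x_i)-G(\xb+r_i)]\theta_i+B_G(\xb,r)+b_0\|r\| .
\end{equation}
Because $x_i=\xb+r_i+y_i$, the sum is at most $\ell_G\Delta\|y\|\,\|r\|$. By \eqref{y} and Lemma~\ref{L2} with $\eta=1/4$, Lemma~\ref{L1} applies to $r$ with
\[
b=\kappa gS_2/h+256\,g\mu\chi^2S_2+b_0 .
\]
Since $r(0)=e(0)$ and $\|e\|\le\|r\|+gS_2/h$, part (b) follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{T2}}\label{P2}
\begin{IEEEproof}
Let $p_i=f(x_i)-f(\xb)+[G(x_i)-G(\xb)]\dg_i$, so that $\|p\|\le\kappa_0\|e\|$. Up to a term common to all nodes, $\dot e+(L\otimes H)e$ equals $(I\otimes G(\xb))\theta+p$. Applying $L^\dagger$ removes the common term:
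\begin{equation}\label{xi}
\xi(t):=(I\otimes G(\xb))L^\dagger\theta=L^\dagger\dot e+(I\otimes H)e-L^\dagger p .
\end{equation}
By \eqref{PE}, there are arbitrarily large times $t$ with $\|\xi(t)\|\ge g_0S_2$. The coupling cancels in the average, so $|\dot{\xb}|\le v$, and $\xi$ is Lipschitz in time with constant $\ell_GvS_2$. For such a $t$ and any $\tau>0$, averaging \eqref{xi} over $[t,t+\tau]$ gives
\[
\Big(g_0-\frac{\ell_Gv\tau}2\Big)S_2\le\Big(\frac2{\mu\tau}+|H|+\frac{\kappa_0}\mu\Big)\max_{[t,t+\tau]}\|e\| .
\]
Let $t\to\infty$ along these times. Then take $\tau=g_0/(\ell_Gv)$, or let $\tau\to\infty$ if $\ell_Gv=0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{T3}}\label{P3}
\begin{IEEEproof}
Here $C$ denotes constants with the dependence stated in the theorem. Extend $G$ and define $y$ and $r$ as in Appendix~\ref{P1}. The derivations of \eqref{y} and \eqref{r} did not use the Lipschitz property of $G$, so both hold, with $b_0=0$. If $s=0$, then $\theta=0$ and $y=0$, and \eqref{r} gives $e\to0$. Assume $s>0$, and recall that $s\le\Delta/\mu$.

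By Jensen's inequality and \eqref{y}, the second and third terms on the right of \eqref{r} total at most
\begin{equation}\label{hold}
C\Big(\|y\|+\big(\textstyle\sum_i|y_i|^{2\alpha}\big)^{1/2}\Big)\|r\|\le C\sqrt N(s+s^\alpha)\|r\|\le C\sqrt Ns^\beta\|r\| .
\end{equation}

To bound $B_G$, let $G_j$ be the convolution of $G$ with a standard mollifier supported in the ball of radius $2^{-j}$. Then $|G-G_j|\le\ell_\alpha2^{-j\alpha}$, and $G_j$ has Lipschitz constant at most $C2^{j(1-\alpha)}$. Put $D_0=G_0$ and $D_j=G_j-G_{j-1}$ for $j\ge1$. We may take
\[
g_{D_j}=C2^{-j\alpha},\qquad\ell_{D_j}=C2^{j(1-\alpha)} .
\]
Let $p=\max\{1,2-2\alpha\}$, so that $\beta=\alpha/p$, $p>\alpha$ and $2-3\alpha\le p-\alpha$. Let $J\ge0$ be the least integer with $2^{-Jp}\le s$. Then $2^{Jp}s\le C$. For $0\le j\le J$ choose
\[
\eta_j=\tfrac14(1-2^{-\tau})\,2^{-(J-j)\tau},\qquad\tau=(p-\alpha)/4,
\]
so that $\sum_j\eta_j\le1/4$. The form $B_D$ is linear in $D$. Apply Lemma~\ref{L2} to each $D_j$ with $\eta=\eta_j$, and bound the contribution of $G-G_J$ by its supremum. This gives
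\begin{align*}
B_G(\xb,r)&\le\tfrac14Q(r)+C\sqrt N\Big(s\sum_{j=0}^J2^{j(2-3\alpha)}2^{(J-j)(p-\alpha)/2}+2^{-J\alpha}\Big)\|r\|\\
&\le\tfrac14Q(r)+C\sqrt N\big(s\,2^{J(p-\alpha)}+2^{-J\alpha}\big)\|r\|\\
&\le\tfrac14Q(r)+C\sqrt Ns^\beta\|r\| .
\end{align*}
Together with \eqref{r} and \eqref{hold}, this shows that Lemma~\ref{L1} applies to $r$ with $b=C\sqrt Ns^\beta$. Adding \eqref{y} completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{T4}}\label{P4}
\begin{IEEEproof}
We use two graphs, with $\Omega=\R^n$ throughout.

\emph{A ring.} Let $N\ge6$ be even, $0<\lambda\le1/6$ and $0<A\le1$. Give each edge of the ring the weight $1/(4\sin^2(\pi/N))$, so that $\mu=1$. Take $n=m=1$, $f(x)=(1-\lambda)x$, $F=1-\lambda$ and $\dg_i=(-1)^i$. This pattern is an eigenvector with eigenvalue $1/\sin^2(\pi/N)$, hence
\begin{equation}\label{ringS}
0<S_1\le\pi N^{-1/2},\qquad0<S_2\le\pi^2N^{-3/2}.
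\end{equation}
Let $\varphi_i=2\pi i/N$. The vector $(\cos3\varphi_i)_i$ has eigenvalue $\nu=(3-4\sin^2(\pi/N))^2\ge4$. Define
\[
d_i=\cos\varphi_i\sin^2\varphi_i=\frac{\cos\varphi_i-\cos3\varphi_i}4,\qquad
x_i=\frac A4\Big(\frac{\cos\varphi_i}\lambda-\frac{\cos3\varphi_i}{\nu-1+\lambda}\Big).
\]
Then $Lx-(1-\lambda)x=Ad$. So $x$ is an equilibrium provided that $G(x_i)=A(-1)^id_i$ for all $i$. These requirements are unchanged under $i\mapsto N-i$, so it suffices to meet them for $0\le i\le N/2$.

The polynomial $4c^3-3c$ has Lipschitz constant $9$ on $[-1,1]$, and $|d_i|\le\frac12|\sin\varphi_i|$. For $0\le i<N/2$ it follows that
\begin{align*}
x_i-x_{i+1}&\ge\frac A4\Big(\frac1\lambda-3\Big)(\cos\varphi_i-\cos\varphi_{i+1})\\
&\ge\frac A{8\lambda}\tan\frac\pi N\,(\sin\varphi_i+\sin\varphi_{i+1})\ \ge\ \frac{\pi A}{4\lambda N}\big(|d_i|+|d_{i+1}|\big).
\end{align*}
The first line also shows that these $x_i$ are strictly decreasing. Let $G$ interpolate the required values linearly and be constant outside $[x_{N/2},x_0]$. The vector $x$ is centered and its two modes are orthogonal, so
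\begin{equation}\label{ring}
|G|\le\frac A2,\qquad\ell_G\le\frac{4\lambda N}\pi,\qquad\|e\|\ge\frac{A\sqrt N}{4\sqrt2\,\lambda}.
\end{equation}
Let $N\to\infty$. The choice $A=1$, $\lambda=1/(2N)$ proves (i), by \eqref{ringS}, \eqref{ring} and the inequalities $8\sqrt2\pi<36$ and $16\sqrt2\pi^2<224$. The choice $A=1$, $\lambda=1/6$ proves (iii).

For (ii) with $\alpha\le1/2$, take $\lambda=1/6$ and $A=N^{-\alpha/(1-\alpha)}$. Then
\[
|G(x)-G(z)|\le\min\{A,N|x-z|\}\le A^{1-\alpha}N^\alpha|x-z|^\alpha=|x-z|^\alpha .
\]
Moreover $\|e\|/\sqrt N\ge A=N^{-2\beta}\ge(s/\pi^2)^\beta\ge s^\beta/4$, because $\beta\le1/2$.

\emph{Four nodes.} For $\nu\ge1$, let $a_{12}=a_{34}=(2\nu-1)/4$, and give the other four edges the weight $1/4$. The eigenvalues are $0,1,\nu,\nu$. The vector $(1,1,-1,-1)$ has eigenvalue $1$, and the mismatch $\dg=(1,-1,0,0)$ has eigenvalue $\nu$. Thus $S_1=\sqrt{2/\nu}$ and $S_2=\sqrt2/\nu$. In both examples below, $F=0$, $\lambda=1$ and $\nu\to\infty$.

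For (ii) with $\alpha\ge1/2$, let $n=1$, $R=\nu^{-\alpha}/4$ and $f\equiv-R$. Let $G(R\pm1/\nu)=1\pm2R$, with $G$ linear between these two points and constant outside. Then $|G|\le3/2$ and $\ell_\alpha\le1$. The state
\[
x=(R+1/\nu,\ R-1/\nu,\ -R,\ -R)
\]
has $Lx=(R+1,R-1,-R,-R)$, so it is an equilibrium. It satisfies $\|e\|/\sqrt N\ge R\ge s^\alpha/4$.

For (iv), let $n=2$, $G\equiv(0,1)^T$, $R=1/\sqrt{32\nu}$ and $f=-\nabla P$, where
\[
P(a,b)=Ra+\nu\big(b-4R(a+R)\big)_+^2+\nu\big(-b-4R(a+R)\big)_+^2 .
\]
The function $P$ is convex and continuously differentiable, so Assumption~\ref{A2} holds with $F=0$. Take $x_{1,2}=(R,\pm1/(2\nu))$ and $x_3=x_4=(-R,0)$. Direct evaluation gives
\[
f(x_{1,2})=(R,\mp\tfrac12),\qquad(Lx)_{1,2}=(R,\pm\tfrac12),\qquad f(x_{3,4})=(Lx)_{3,4}=(-R,0).
\]
Hence $x$ is an equilibrium, with $\|e\|\ge2R=S_1/4=\sqrt\nu\,S_2/4$.
\end{IEEEproof}

\end{document}
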